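# Tight Bounds for Connected k-Median with Given Centers and Non-metric Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-disjoint connected $k$-median problem, $n$ points have to be covered by $k$ possibly overlapping clusters, each connected in a given graph. For given centers, Eube, Luo, Reineccius, Röglin and Schmidt obtained an $O(k\log n)$-approximation that works for arbitrary non-negative distances, together with an $\Omega(\log n)$ lower bound.

We show that in this generality the lower bound cannot be matched. For non-metric distances there is no $O(\log n)$-approximation unless P = NP. Moreover, the problem is $\Omega(\log n\log\log n)$-hard with polylogarithmically many centers, unless NP has quasi-polynomial algorithms. We match this bound with a randomized algorithm. More precisely, we prove for every $k\ge2$ that the LP of Eube et al. has integrality gap $\Theta(\log n+\min\{k,\log n\}\log\log n)$ for arbitrary distances, and we round it within this factor. Finally, their $O(k)$-approximation for planar graphs is optimal up to a constant for non-metric distances and constant $k$, unless P = NP.

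## 1 Introduction

Center-based clustering involves two decisions: where to place the centers and how to distribute the points among them. Without side constraints the second decision is trivial, whatever the distances are. With side constraints it can be a hard problem of its own.

This paper deals with the *connectivity* constraint, which Ge et al. [11] introduced to cluster attribute and relationship data together. The points are the vertices of a graph, and every cluster has to be connected in it. Drexler et al. [7] and Eube and Röglin [9] studied the approximability of the $k$-center objective under this constraint. For $k$-median, Gupta et al. [12] proved $\Omega(\log n)$-hardness. Eube et al. [8] raised this to $\Omega(n^{1-\epsilon})$ for disjoint clusters and therefore turned to overlapping ones. Their basic subproblem is the following.

**Definition 1 (Assignment version).** We are given a graph $G=(V,E)$ with $n$ vertices, a set $C\subseteq V$ of $k$ centers, and distances $d(v,c)\ge0$ for $v\in V$, $c\in C$, with $d(c,c)=0$. A solution consists of a connected set $V_c\ni c$ for each $c\in C$ such that $\bigcup_c V_c=V$. The goal is to minimize $\sum_{c}\sum_{v\in V_c}d(v,c)$.

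A *$(v,c)$-cut* is a set of vertices that meets every path from $v$ to $c$. It may contain $v$ or $c$. Eube et al. use the following relaxation, which can be solved in polynomial time:

$$
\begin{aligned}
\min\ &\sum_{c\in C}\sum_{v\in V}d(v,c)\,x_v^c\\
\text{s.t. }&\sum_{c\in C}x_v^c\ge1&&\forall v\in V,\\
&\sum_{u\in S}x_u^c\ge x_v^c\ge 0&&\forall v\in V,\ c\in C,\ (v,c)\text{-cuts }S.
\end{aligned}\tag{1}
$$

They multiply a solution by $k$ and run the node weighted Steiner tree algorithm of Klein and Ravi [15] once per center. This gives an $O(k\log n)$-approximation, which, as they point out, does not require a metric. On planar graphs the same approach gives $O(k)$. Chatterjee, Rezvan and Vakilian [4] later obtained $O(\log^2n)$ from a configuration LP. The lower bound in these works is the $\Omega(\log n)$-hardness for $k=2$ [8], so it is natural to ask:

> Do additional centers make the assignment version harder, and if so, by how much?

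### 1.1 Our results

| | $2\le k\le\frac{\log n}{\log\log n}$ | $\frac{\log n}{\log\log n}\le k\le\log n$ | $k\ge\log n$ |
|---|---|---|---|
| Previous approximation [8, 4] | $O(k\log n)$ | $O(k\log n)$ | $O(\log^2n)$ |
| Approximation (Theorem 4) | $O(\log n)$ | $O(k\log\log n)$ | $O(\log n\log\log n)$ |
| Gap of LP (1) (Theorem 3) | $\Theta(\log n)$ | $\Theta(k\log\log n)$ | $\Theta(\log n\log\log n)$ |
| Hardness | $\Omega(\log n)$ [8] | $\Omega(\log n)$ [8] | $\Omega(\log n\log\log n)$ if $k\ge\log^\beta n$ (Theorem 2) |

*Table 1: The assignment version with at most $k$ centers and arbitrary distances.*

Our first result shows that the factor $k$ cannot simply be removed.

**Theorem 2.** *For non-metric distances, the assignment version has no polynomial-time $O(\log n)$-approximation unless P = NP. Furthermore, there are constants $\beta,\gamma>0$ such that it has no polynomial-time $(\gamma\log n\log\log n)$-approximation, even if $k\le\log^\beta n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog} n})$.*

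The same reductions exclude randomized algorithms under the corresponding randomized assumptions. For the LP we determine the dependence on $k$ completely. Let
$$\rho(n,k)=\log n+\min\{k,\log n\}\cdot\log\log n .$$

**Theorem 3.** *For all $k\ge2$, the largest integrality gap of LP (1) over instances with at most $n$ points, at most $k$ centers and arbitrary distances is $\Theta(\rho(n,k))$.*

**Theorem 4.** *There is a randomized polynomial-time algorithm that, with probability at least $1/2$, finds a solution of the assignment version whose cost is $O(\rho(n,k))$ times the value of LP (1). The distances may be arbitrary.*

On planar graphs the linear dependence on $k$ is necessary.

**Theorem 5.** *For every constant $k\ge6$, it is NP-hard to approximate the assignment version with non-metric distances within $(k-3)/2$, even if $G$ is planar.*

Theorem 4 applies in particular to metrics, but our lower bounds do not. For $k$ between $\log n/\log\log n$ and $\log^\beta n$, we do not know whether an algorithm can beat the integrality gap. It could gain at most a factor $O(\log\log n)$.

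### 1.2 Outline

Section 2 proves Theorem 2 and the lower bound of Theorem 3. Section 3 proves Theorem 4, which implies the upper bound of Theorem 3. Appendix A constructs the set systems used in the reduction, and Appendix B deals with planar graphs. Throughout, $n$ is sufficiently large, and a distance of $\infty$ stands for a number exceeding all cost bounds under discussion.

## 2 Lower Bounds for the Assignment Version

The high-level idea is to replace every set of a set cover instance by a node weighted Steiner tree instance. A solution could then buy only a part of each tree. We therefore need Steiner tree instances that remain expensive when only a fraction of the terminals is connected. We obtain them by stacking many layers of set cover, so that small losses in the layers add up. Recursive composition was used in a similar spirit by Halperin and Krauthgamer [14] for group Steiner trees.

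In a *set system* $(U,\mathcal S)$ we always assume that $\mathcal S$ covers $U$. We write $\operatorname{cov}(\mathcal S)$ for the size of a smallest cover. The system has *$r$ types* if $\mathcal S$ is partitioned into $r$ families of pairwise disjoint sets.

**Definition 6.** A set system is *$(q,g,\delta)$-resistant* if every set has size $|U|/q$ and every choice of at most $gq$ sets leaves at least $\delta|U|$ elements uncovered.

The following variant of the construction of Lund and Yannakakis [17] is proved in Appendix A.

**Lemma 7.** *Given a 3-SAT formula of size $\nu$ and an integer $g\ge2$, one can compute in time $\nu^{O(\log g)}2^{O(g)}$ a set system with $g^{O(1)}$ types and numbers $q$ and $\delta=2^{-O(g)}$ with the following properties. If the formula is satisfiable, then $\operatorname{cov}(\mathcal S)\le q$. Otherwise the system is $(q,g,\delta)$-resistant.*

We also need hitting sets for rectangles.

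**Theorem 8 (Linial, Luby, Saks and Zuckerman [16]).** *Given $m$, $r$ and $\epsilon>0$, one can compute in time $\operatorname{poly}(m,r,1/\epsilon)$ a set $Y\subseteq[m]^r$ that meets every product $A_1\times\dots\times A_r\subseteq[m]^r$ of size at least $\epsilon m^r$.*

### 2.1 Steiner trees without cheap partial solutions

Given $(U,\mathcal S)$ and $q,g,\delta$, let $L$ be the smallest even integer with $L\ge4g/\delta$. We define a node weighted graph $\Gamma$ as follows.

- Every word $a\in U^i$ with $0\le i\le L$ is a *junction* of depth $i$ and weight $0$. The empty word is the root, and the junctions of depth $L$ are the *leaves*.
- For every junction $a$ of depth $i<L$ and every $S\in\mathcal S$ there is a *gate* $(a,S)$ of weight $1/(Lq|U|^i)$. It is adjacent to $a$ and to all junctions $ae$ with $e\in S$.

**Lemma 9.** *If $\operatorname{cov}(\mathcal S)\le q$, then some connected set of weight at most $1$ contains the root and all leaves. If the system is $(q,g,\delta)$-resistant, then every connected set containing the root and a $p$-fraction of the leaves has weight at least $gp/4$.*

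*Proof.* For the first claim, take all junctions and, below each non-leaf, the gates of a smallest cover. Each depth contributes at most $1/L$.

For the second claim, let $p_i$ be the fraction of the junctions of depth $i$ that are in the set. If $ae$ is in the set, then so are $a$ and a gate $(a,S)$ with $e\in S$. Hence $p_0\ge\dots\ge p_L=p$. A gate is adjacent to $|U|/q$ junctions of the next depth, so the chosen gates at depth $i$ weigh at least $p_{i+1}/L$. If $p_{L/2}\ge gp$, then the first $L/2$ depths already contribute $gp/2$.

So assume $p_{L/2}<gp$. Let $f_i$ be the fraction of the junctions $a$ of depth $i$ that are in the set together with more than $gq$ gates $(a,S)$. Every other junction in the set loses at least a $\delta$-fraction of its children. Thus $\delta(p_i-f_i)\le p_i-p_{i+1}$, and
$$\sum_{i=L/2}^{L-1}f_i\ \ge\ \frac{Lp}{2}-\frac{p_{L/2}}{\delta}\ \ge\ \frac{Lp}{2}-\frac{gp}{\delta}\ \ge\ \frac{Lp}{4}.$$
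The chosen gates at depth $i$ weigh at least $gf_i/L$, which proves the claim. ∎

### 2.2 Combining the trees with set cover

We call the system used for $\Gamma$ the *inner* system. Now let $(U',\mathcal S')$ be an *outer* system with $k-1$ types. By Theorem 8 we compute a set $Y$ of tuples $(y_S)_{S\in\mathcal S'}$ of leaves of $\Gamma$ that meets every product of density at least $1/|U'|$. The connectivity graph consists of:

- a copy $\Gamma_S$ of $\Gamma$ for every $S\in\mathcal S'$;
- a center $c_j$ for every type $j\in[k-1]$, adjacent to the roots of all copies of type $j$;
- a center $c_0$, adjacent to all vertices of all copies;
- a *client* $(e,y)$ for every $e\in U'$ and $y\in Y$, adjacent to the leaf $y_S$ of $\Gamma_S$ for each $S\ni e$.

For $j\ge1$, the distance $d(v,c_j)$ is the weight of $v$ if $v$ lies in a copy of type $j$, and it is $0$ if $v$ is a client or $c_j$. The distance $d(v,c_0)$ is $0$ if $v$ lies in a copy or equals $c_0$. All other distances are $\infty$. The instance is computed in time polynomial in $|\Gamma|$, $|U'|$ and $|\mathcal S'|$.

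**Lemma 10.** *If $\operatorname{cov}(\mathcal S)\le q$, then there is a solution of cost at most $\operatorname{cov}(\mathcal S')$. If the inner system is $(q,g,\delta)$-resistant, then every solution costs at least $\frac g4(\operatorname{cov}(\mathcal S')-1)$.*

*Proof.* For the first claim, assign all copies to $c_0$. For each set $S$ of a smallest outer cover, also assign the set from Lemma 9 in $\Gamma_S$, together with the adjacent clients, to the center of its type.

For the second claim, consider a solution that uses no infinite distance. Sets of the same type are disjoint, so a client has at most one neighbor of each type. Hence no cluster can pass through a client. For $S$ of type $j$, the part of $V_{c_j}$ in $\Gamma_S$ is therefore either empty or connected and containing the root. Let $P_S$ be the set of leaves in this part and $p_S$ their fraction. By Lemma 9 the cost is at least $\frac g4\sum_Sp_S$.

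Fix $e\in U'$. All clients $(e,y)$ are covered, so no $y\in Y$ satisfies $y_S\notin P_S$ for all $S\ni e$. By the choice of $Y$,
$$\prod_{S\ni e}(1-p_S)<1/|U'|.$$
Now pick each $S$ independently with probability $p_S$, and add one set for each element that stays uncovered. The resulting cover has expected size at most $\sum_Sp_S+1$. Thus $\sum_Sp_S\ge\operatorname{cov}(\mathcal S')-1$. ∎

### 2.3 Hardness result

*Proof of Theorem 2.* Let $\varphi$ be a 3-SAT formula of size $\nu$. We derive both systems from $\varphi$.

We start with the second statement. For the inner system we apply Lemma 7 with $g=\lceil\log\log\nu\rceil$. Then $L$ and $\log|\Gamma|$ are polylogarithmic in $\nu$. For the outer system we apply Lemma 7 with $g'=\lceil\log|\Gamma|+\log^2\nu\rceil$ and obtain a threshold $q'$. This system has size $2^{O(g')}$, so $n\le2^{O(g')}=2^{\operatorname{polylog}\nu}$.

By attaching vertices at distance $0$ to $c_0$ we ensure $n\ge2^{g'}$. Then $g'=\Theta(\log n)$, $g=\Omega(\log\log n)$ and $k\le\log^\beta n$ for a constant $\beta$. If $\varphi$ is satisfiable, the optimum is at most $q'$ by Lemma 10. Otherwise $\operatorname{cov}(\mathcal S')\ge g'q'+1$, and the optimum is at least $gg'q'/4$. Thus an approximation factor below $gg'/4=\Omega(\log n\log\log n)$ decides $\varphi$ in quasi-polynomial time.

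For the first statement let $g$ be any constant, so that $\Gamma$ has polynomial size. Pad $\varphi$ to size $\nu'=\max\{\nu,|\Gamma|\}$. The NP-hardness of approximating set cover [1] provides, in time polynomial in $\nu'$, a set system and an integer $q'\ge1$. Its cover number is at most $q'$ if $\varphi$ is satisfiable and $\Omega(q'\log\nu')$ otherwise. We use it as the outer system, with a separate type for every set. Then $\log n=O(\log\nu')$, and Lemma 10 gives a gap of $\Omega(g\log n)$. The hidden constants do not depend on $g$, which was arbitrary. ∎

### 2.4 Integrality gap

*Proof of the lower bound in Theorem 3.* Let $\mathcal B_b$ be the system whose elements are the $b$-subsets of $[2b]$ and whose sets are $\{e: i\in e\}$ for $i\in[2b]$. Each set contains half of the elements, each element lies in $b$ sets, and the cover number is $b+1$. In particular, $\mathcal B_{2g}$ is $(2,g,16^{-g})$-resistant.

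Let $k\ge3$. We use $\mathcal B_{2g}$ as the inner system and $\mathcal B_b$, with $2b$ types, as the outer system. By Lemma 10 every solution costs at least $gb/4$.

For the LP, assign each center fully to itself and all copies fully to $c_0$. For $j\ge1$, set $x_v^{c_j}=1/b$ on the junctions of the copy of type $j$ and on its adjacent clients, and set $x_v^{c_j}=1/(2gb)$ on its gates. Every junction is linked to its parent by $2g$ gates. Hence each $v$ can send a flow of value $x_v^{c_j}$ to $c_j$ within these node capacities, and the cut constraints hold. Every client is adjacent to $b$ copies and is therefore covered. The gates of a copy weigh $2g$ in total, so the LP cost is $2b\cdot2g/(2gb)=2$.

The gap is thus at least $gb/8$, and the instance has $\exp(O(b)+2^{O(g)})$ points. For a small constant $\eta>0$ we choose $g=\lfloor\eta\log\log n\rfloor$ and $b=\min\{\lfloor(k-1)/2\rfloor,\lfloor\eta\log n\rfloor\}$. This gives a gap of $\Omega(\min\{k,\log n\}\log\log n)$.

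It remains to obtain $\Omega(\log n)$ with two centers. Take the incidence graph of $\mathcal B_b$ with $b=\lfloor\eta\log n\rfloor$, and join $c_0$ and $c_1$ to all sets. Sets have distance $0$ to $c_0$ and $1$ to $c_1$. Elements have distance $\infty$ to $c_0$ and $0$ to $c_1$, and the centers have distance $\infty$ to each other. The optimum is $b+1$. The LP pays at most $2$, since it suffices to assign every set to $c_1$ with value $1/b$. ∎

## 3 Rounding the LP

Instead of fixing one center for each point, we compute for every center a large family of candidate clusters and pick one at random. A point with a large LP value will lie in almost all candidates, and a point with a small value in a proportional share of them.

Let $M=n^6$ and $B=\lceil3\log_2n+1\rceil\cdot\lceil5\log_2n\rceil$. Let $t_0$ be the smallest integer such that $B\le e^{t_0/4}$ and $BD^32^{-D}\le1$ for all $D\ge t_0$. Then $4\le t_0=O(\log\log n)$.

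**Lemma 11.** *Let $G$ have weights $w(u)\ge0$, integer capacities $0\le X_u\le n^8$, a vertex $c$ and terminals $T\subseteq V\setminus\{c\}$. For each $v\in T$, let $K_v\in[n^5,n^8]$ be a power of two such that every $(v,c)$-cut has capacity at least $4K_v$, and let $m_v=\min\{K_v,M\}$. For every integer $t\in[t_0,n]$, a randomized polynomial-time algorithm computes $M$ connected sets containing $c$ such that:*

1. *Their expected total weight is $O(t\sum_uw(u)X_u)$.*
2. *With probability at least $1-n^{-2}$, every $v\in T$ lies in at least $m_v\bigl(1-e^{-tK_v/(4m_v)}\bigr)$ of the sets.*

We first show that this lemma suffices.

*Proof of Theorem 4.* Let $x$ be an optimal LP solution. Truncating its entries at $1$ preserves feasibility, so assume $x\le1$. Set
$$s=\min\{k,\lceil12\ln n\rceil\},\qquad t=t_0+\lceil(12\ln n)/s\rceil .$$
For each center $c$ we apply Lemma 11 with $w(u)=d(u,c)$, $X_u=\lfloor32sMx_u^c\rfloor$ and $T=\{v\ne c:x_v^c\ge\frac1{2k}\}$. We let $K_v$ be the power of two in $[2sMx_v^c,4sMx_v^c)$. Then $K_v\in[n^5,n^8]$, and every $(v,c)$-cut has capacity at least $32sMx_v^c-n\ge4K_v$.

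We choose $V_c$ uniformly among the $M$ sets, independently for each center. The expected cost is $O(ts)=O(\rho(n,k))$ times the LP value.

With probability at least $1-1/n$, the second guarantee holds for all centers. Assume this and let $x_v^c\ge\frac1{2k}$. We claim that $\Pr[v\notin V_c]\le n^{-6x_v^c}$. This is trivial for $v=c$. Otherwise there are two cases:

- If $K_v\ge M$, the probability is at most $e^{-tK_v/(4M)}\le e^{-tsx_v^c/2}$, and $ts\ge12\ln n$.
- If $K_v<M$, then $s<k$ and hence $s\ge12\ln n$. The probability is at most $1-K_v/(2M)\le e^{-sx_v^c}$.

For each $v$, the values $x_v^c\ge\frac1{2k}$ sum to at least $1/2$. So $v$ stays uncovered with probability at most $n^{-3}$. A union bound and Markov's inequality finish the proof. ∎

The rest of this section proves Lemma 11. We think of the $M$ sets as colors and combine two known techniques. Bang-Jensen, Frank and Jackson [2] and Post and Swamy [19] pack trees under edge capacities by splitting off vertices and reinserting them, recoloring arcs that become redundant. With node weights, this may pay for a node of high degree many times. Cheriyan and Salavatipour [6] instead color nodes at random and lose a logarithmic factor.

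We use the first technique only $O(t)$ times per node in expectation and then switch to the second. A random splitting order ensures that the errors of the random coloring accumulate over only $B$ stages.

### 3.1 Building a forest

The *local connectivity* of two vertices in a hypergraph is the minimum number of hyperedges crossing a vertex bipartition that separates them. We use the following result, which is closely related to the reduction lemma of Chekuri and Korula [5].

**Theorem 12 (Bérczi, Chandrasekaran, Király and Kulkarni [3]).** *Let $y$ be a vertex of a hypergraph, possibly with parallel hyperedges. One can partition the hyperedges containing $y$ into groups in polynomial time such that the following holds. Any two members of a group intersect only in $y$, and replacing every group by its union minus $y$ preserves all local connectivities among the other vertices.*

We call this operation *splitting off* $y$.

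Consider the hypergraph on $V\cup E$ that has $X_u$ *copies* of each $u\in V$. A copy of $u$ is a hyperedge consisting of $u$ and its incident edges. If a bipartition separates $v$ from $c$, then the vertices $u$ for which this set is crossing form a $(v,c)$-cut of $G$. So the local connectivity of $v\in T$ and $c$ is at least $4K_v$.

We split off all vertices in the following order.

1. Split off the vertices outside $T\cup\{c\}$.
2. Go through the values $K$ of the terminals in increasing order, and repeat the following $\lceil5\log_2n\rceil$ times for each value. Form a *batch* by selecting each remaining terminal with $K_v=K$ independently with probability $1/2$, and split off its members one by one. Abort if a terminal of value $K$ survives all repetitions.
3. Remove $c$, putting every hyperedge that contains it into a group of its own.

There are at most $B$ batches, and we abort with probability at most $n^{-4}$. Whenever the algorithm aborts, it returns $M$ times the set $\{c\}$.

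We record the process in a graph $F$. Initially it has one isolated node of weight $w(u)$ for each copy of $u$. At any time, the current hyperedges (including empty ones) correspond to the trees of $F$, and each vertex of a hyperedge lies in exactly one copy in its tree. When $y$ is split off, we add a node of weight $0$ for each group. For each member of the group, we join this node to the copy that contains $y$. The members intersect only in $y$, so the correspondence is preserved. In the end, $F$ is a forest of weight $w(F)=\sum_uw(u)X_u$.

For $y\in T\cup\{c\}$ we call the added nodes the *stops* of $y$. The neighbors of such a stop are copies of $y$. Two copies with a common neighbor in $F$ represent equal or adjacent vertices of $G$. Hence a walk in $F$ between stops of two different vertices yields a walk between these vertices in $G$.

Number $T\cup\{c\}$ as $v_0=c,v_1,v_2,\dots$ in the *reverse* order of splitting. From now on, "earlier" refers to this numbering, for vertices as well as for their stops and batches. The values $K_{v_i}$ are non-increasing. For a stop $\ell$, let $r(\ell)$ be the number of edges at $\ell$ through which an earlier stop can be reached in $F$.

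**Lemma 13.**

1. *Every path in $F$ between two different stops of the same vertex contains an earlier stop.*
2. *For every $v\in T$, the values $r(\ell)$ of the stops of $v$ sum to at least $4K_v$.*

*Proof.* Directly after $v$ is split off, its stops lie in different trees. All nodes added afterwards are earlier stops, which proves (1). Directly before $v$ is split off, at least $4K_v$ hyperedges contain both $v$ and another vertex, because the local connectivity of $v$ and $c$ has been preserved. Each of them yields a different edge at a stop of $v$ that leads to an earlier stop. ∎

By (1), every tree with stops has a unique earliest stop, which we take as its root. Let $F_i$ be the union of the paths from the stops of $v_0,\dots,v_i$ up to their roots. A stop $\ell$ of $v_i$, $i\ge1$, is of one of three kinds:

- If $r(\ell)=0$, it is a root.
- If $r(\ell)\ge2$, it lies in $F_{i-1}$ and has $r(\ell)-1$ children there.
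- If $r(\ell)=1$, it lies outside $F_{i-1}$. Its *leg* is the path from $\ell$ up to the first node of $F_{i-1}$, which is called the *foot* of the leg.

By (1), a leg of $v_i$ contains no second stop of $v_i$. Also, two legs of $v_i$ can only meet in a common foot that is an earlier stop. In particular, all legs of all terminals are pairwise disjoint once each leg's own foot is removed from it.

### 3.2 Inserting the terminals

We insert $v_1,v_2,\dots$ into a directed multigraph that initially consists of $c$. Every arc has a *route*, which is a walk in $F$ from a stop of its tail to a stop of its head. An arc may have a color from $[M]$. We also allow *loose* arcs, which have neither a head nor a color and whose route may end anywhere. The weight of a route is the weight of its inner nodes, counted with multiplicity.

Each vertex $v$ receives a set $\sigma(v)$ of colors when it is inserted, and $\sigma(c)=[M]$. After inserting $v_i$, two invariants hold.

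- **(I1)** The edges of $F_i$ are partitioned into *climbs*. A climb is an upward path that starts at a stop of one of $v_0,\dots,v_i$ and has no such stop as an inner node. Each climb is the initial part of the route of an arc, and different climbs belong to different arcs.
- **(I2)** If $\alpha\in\sigma(v_j)$, then $v_j$ is reachable from $c$ along arcs of color $\alpha$. The color of every colored arc lies in the color set of its tail.

The insertion of $v=v_i$ consists of two steps.

**Step 1: Creating arcs.** Let $\ell$ be a stop of $v$, and let $p$ be either $\ell$ or the foot of its leg. To *divert* a climb at $p$ means to replace its arc by two arcs:

- The first follows the climb up to $p$ and then descends to $\ell$. It has the old tail, and its head is $v$.
- The second ascends from $\ell$ to $p$ and then follows the rest of the old route. Its tail is $v$, and it has the old head, if there was one.

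Both arcs inherit the old color, if any. The part of the climb up to $p$ stays with the first arc. The path from $\ell$ to $p$ together with the rest of the climb becomes the climb of the second arc, unless it has no edges.

Every stop $\ell$ of $v$ that is not a root is treated by the first applicable case. In cases (b)–(d), $p$ is the foot of its leg.

- **(a)** If $r(\ell)\ge2$, we divert at $\ell$ the $r(\ell)-1$ climbs that enter $\ell$ from below.
- **(b)** If $p$ is an earlier stop, we add an uncolored arc into $v$ whose route descends the leg. We also add a loose arc whose route and climb are the leg.
- **(c)** If $p$ is the foot of a leg from an earlier batch, we call $p$ a *hub* of $v$. We only add a loose arc whose route and climb are the leg.
- **(d)** Otherwise we divert at $p$ one climb of $F_{i-1}$ that enters $p$ from below. Such a climb exists, since $p$ lies in $F_{i-1}$ and is not an earlier stop.

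**Lemma 14.** *Step 1 diverts every climb at most once and preserves (I1). It gives $v$ at least $K_v$ arcs from earlier vertices or at least $K_v$ distinct hubs.*

*Proof.* A single stop does not divert a climb twice, since an upward path contains only one child of $\ell$. If two stops of $v$ diverted the same climb, then their legs (if any) and a part of the climb would connect them without an earlier stop. This contradicts Lemma 13(1).

Every new edge lies on a leg and enters exactly one climb. Every old climb with a stop of $v$ as an inner node is cut there in case (a). Thus (I1) is preserved.

Each stop contributes at least $r(\ell)/2$ incoming arcs or hubs, so there are at least $2K_v$ in total. The hubs are distinct, because legs of $v$ can only meet in earlier stops. ∎

**Step 2: Coloring.** We determine $\sigma(v)$ as follows.

1. For each color $\alpha$ on an arc entering $v$, fix a simple path of color $\alpha$ from $c$ to $v$. It exists by (I2). Remove the color $\alpha$ from all arcs entering $v$ except the last arc of this path, and add $\alpha$ to $\sigma(v)$. No vertex becomes unreachable in color $\alpha$.
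2. Go through the uncolored arcs $(a,v)$. If $\sigma(a)\setminus\sigma(v)$ is non-empty, give the arc a color from this set and add that color to $\sigma(v)$.
3. For each hub $p$ of $v$, let $a$ be the terminal of the first leg with foot $p$. The node $p$ has drawn $t$ colors from $\sigma(a)$ in item 4. For each of them, add the color to $\sigma(v)$ and add a *hub arc* $(a,v)$ of this color, routed along the two legs. Hub arcs have no climbs and are never changed.
4. Every node that has just become a foot for the first time, and is not an earlier stop, draws $t$ colors independently and uniformly from $\sigma(v)$.

These operations preserve (I2). Let $\epsilon_v=e^{-tK_v/(2m_v)}$, and suppose $v$ belongs to the $h$-th batch in the order of insertion. We abort before item 4 unless
$$|\sigma(v)|\ge m_v(1-h\epsilon_v).\tag{2}$$
Since $h\le B\le e^{t/4}$ and $K_v\ge m_v$, we have $h\epsilon_v\le e^{-tK_v/(4m_v)}<1$.

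At the end we return, for each color $\alpha$, the set consisting of $c$ and all vertices with a copy on the route of an arc of color $\alpha$. By (I2), this set is connected and contains every $v$ with $\alpha\in\sigma(v)$. So if we never abort, every terminal lies in as many sets as Lemma 11 claims.

### 3.3 Bounding the cost and the failure probability

**Lemma 15.** *The expected total weight of the returned sets is $O(t\sum_uw(u)X_u)$.*

*Proof.* If $T=\emptyset$ or we abort, only $c$ is returned, and we regard $c$ as free, since $w(c)=d(c,c)=0$.

The hub arcs through a foot $p$ use only legs with foot $p$, and they have at most $t$ different colors. So all hub arcs together contribute at most $2t\,w(F)$.

For the other arcs we bound the total weight of the routes. Case (a) does not change it. Cases (b)–(d) add the inner nodes of the leg at most twice, and case (d) also adds at most $w(p)$. The total is therefore at most $2w(F)+\sum_pz_pw(p)$, where $z_p$ counts how often case (d) occurs at the copy $p$. It suffices to show $\mathbb E[z_p]\le t+1$.

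For this we return to the splitting process. The copy $p$ eventually receives one edge in $F$ for each vertex it contains. At any time, each vertex $y$ of the current hyperedge of $p$ determines one of these edges. This is the first edge on the path from $p$ to the copy containing $y$, or the edge for $y$ if that copy is $p$ itself. Call the edges determined in this way *live*.

The live edges depend only on the process so far. Their set can only shrink, because a tree grows only at copies containing remaining vertices. For the same reason, every path in the final forest from $p$ to a stop that has not yet been created starts with a live edge.

Consider the moment before a batch is drawn, and suppose there are $D$ live edges. Distinct legs reach $p$ through distinct edges. So this batch and all batches drawn after it cause case (d) at $p$ at most $D$ times in total. In particular, all batches with $D\le t$ together contribute at most $t$ to $z_p$.

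Now let $D>t$, and fix $D$ distinct remaining vertices, one for each live edge. Each of them stays outside the batch with probability at least $1/2$, independently of the others. Suppose at least three stay outside. Then two child edges of $p$ lead to stops from earlier batches. The second of these edges to be added lies on a leg with foot $p$, so case (d) does not occur at $p$ in this batch.

Fewer than three stay outside with probability at most $D^22^{-D}$. Hence the expected contribution of the batch is at most $D^32^{-D}\le1/B$. Summing over the batches gives $\mathbb E[z_p]\le t+1$. ∎

This proof uses $w(c)=0$, which holds in our application. Lemma 11 is to be read with this restriction.

**Lemma 16.** *The probability that some terminal violates (2) is at most $3n^{-3}$.*

*Proof.* Fix $F$. This determines all cases of Step 1 and all hubs. We bound the probability that a terminal $v$ of the $h$-th batch is the first to violate (2).

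Every earlier terminal $a$ has $m_a\ge m_v$ and $\epsilon_a\le\epsilon_v$. If $a$ belongs to batch $h'$ and satisfies (2), then $|\sigma(a)|\ge m_v(1-h'\epsilon_v)$. This also holds for $a=c$ with $h'=0$.

Suppose first that Step 1 gives $v$ at least $K_v$ arcs. After item 2, either they all have distinct colors, or $\sigma(v)\supseteq\sigma(a)$ for an earlier vertex $a$. In both cases (2) holds.

Otherwise $v$ has $K_v$ distinct hubs by Lemma 14. Consider their $tK_v$ draws in the order in which they are made. As long as we have not aborted, each draw is uniform on a set of at least
$$\mu=\lceil m_v(1-(h-1)\epsilon_v)\rceil\le m_v$$
colors, whatever happened before. If $i<\mu$ distinct colors have appeared so far, the next one is thus new with probability at least $1-i/\mu$. So new colors arrive at least as fast as in uniform sampling from $\mu$ coupons.

A violation of (2) requires that at most $\mu-j$ colors appear, where $j=\lceil\epsilon_vm_v\rceil$. This is impossible for $j>\mu$, and otherwise it has probability at most
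$$\binom\mu j\Bigl(1-\frac j\mu\Bigr)^{tK_v}\le\Bigl(\frac{e\mu}{j}\,e^{-tK_v/m_v}\Bigr)^j\le(e\epsilon_v)^j .$$
We have $e\epsilon_v\le1/2$ because $t\ge4$. If $\epsilon_v\le n^{-4}$, the bound is at most $3n^{-4}$. Otherwise $j\ge n$, since $m_v\ge n^5$, and the bound is at most $2^{-n}$. A union bound over the terminals proves the lemma. ∎

In total we abort with probability at most $n^{-4}+3n^{-3}\le n^{-2}$. This completes the proof of Lemma 11, and with it the proofs of Theorems 3 and 4.

## References

[1] N. Alon, D. Moshkovitz, S. Safra. Algorithmic construction of sets for k-restrictions. *ACM Trans. Algorithms*, 2006.

[2] J. Bang-Jensen, A. Frank, B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 1995.

[3] K. Bérczi, K. Chandrasekaran, T. Király, S. Kulkarni. Splitting-off in hypergraphs. *ICALP*, 2024.

[4] K. Chatterjee, R. Rezvan, A. Vakilian. A configuration-LP framework for connected k-median clustering. arXiv:2608.28081, 2026.

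[5] C. Chekuri, N. Korula. A graph reduction step preserving element-connectivity and packing Steiner trees and forests. *SIAM J. Discrete Math.*, 2014.

[6] J. Cheriyan, M. Salavatipour. Packing element-disjoint Steiner trees. *ACM Trans. Algorithms*, 2007.

[7] L. Drexler, J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt, J. Wargalla. Connected k-center and k-diameter clustering. *Algorithmica*, 2024.

[8] J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt. Connected k-median with disjoint and non-disjoint clusters. arXiv:2507.02774, 2025.

[9] J. Eube, H. Röglin. New algorithms and hardness results for connected clustering. arXiv:2511.19085, 2025.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[11] R. Ge, M. Ester, B. Gao, Z. Hu, B. Bhattacharya, B. Ben-Moshe. Joint cluster analysis of attribute data and relationship data. *ACM Trans. Knowl. Discov. Data*, 2008.

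[12] N. Gupta, A. Pancholi, Y. Sabharwal. Clustering with internal connectedness. *WALCOM*, 2011.

[13] V. Guruswami, S. Sachdeva, R. Saket. Inapproximability of minimum vertex cover on k-uniform k-partite hypergraphs. *SIAM J. Discrete Math.*, 2015.

[14] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[15] P. Klein, R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *J. Algorithms*, 1995.

[16] N. Linial, M. Luby, M. Saks, D. Zuckerman. Efficient construction of a small hitting set for combinatorial rectangles in high dimension. *Combinatorica*, 1997.

[17] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

[18] J. Pach, R. Wenger. Embedding planar graphs at fixed vertex locations. *Graphs Combin.*, 2001.

[19] I. Post, C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. *SODA*, 2015.

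[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

## A Constructing the Set Systems

We use the regular form of label cover that follows from the PCP theorem and parallel repetition [10, 20]. Given a formula of size $\nu$ and an integer $r$, one can compute in time $\nu^{O(r)}$:

- a bipartite graph with left degree $3^r$ and right degree $5^r$;
- a set of $7^r$ left labels and a set $\Sigma$ of $2^r$ right labels;
- for each edge $f$, a map $\pi_f$ from left labels to right labels.

A labeling *satisfies* $f=uv$ if $\pi_f$ maps the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $2^{-\Omega(r)}$ fraction.

*Proof of Lemma 7.* Choose $r=O(\log g)$ such that this fraction is at most $1/(16g^2)$. Replace each vertex by as many twins as its degree, and each edge by a complete bipartite graph. The graph becomes $15^r$-regular. The best satisfiable fraction does not change, as one sees by choosing a random twin of every vertex. Let $q$ be the number of vertices and $E'$ the edge set.

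By Theorem 8 we compute a set $Z\subseteq\{0,1\}^\Sigma$ of size $2^{O(g)}$ in which every pattern on at most $4g$ coordinates occurs. We close $Z$ under complementation and put $U=E'\times Z$. For a left vertex $u$ with label $a$ and a right vertex $v$ with label $b$, define
$$S_{u,a}=\{(f,z):u\in f,\ z_{\pi_f(a)}=1\},\qquad S_{v,b}=\{(f,z):v\in f,\ z_b=0\}.$$
These sets cover $U$, and each has size $15^r|Z|/2=|U|/q$. Sets with the same side and the same label are disjoint, which gives $g^{O(1)}$ types. A labeling that satisfies all edges yields a cover by $q$ sets.

Now let the formula be unsatisfiable and choose at most $gq$ sets. They define a list $\Lambda_u$ of labels for each vertex $u$. By regularity and Markov's inequality, at least half of the edges $uv$ are *short*, meaning that $|\Lambda_u|+|\Lambda_v|\le4g$.

Call $f=uv$ *consistent* if $\pi_f(\Lambda_u)\cap\Lambda_v\neq\emptyset$. Random labels from the lists satisfy a short consistent edge with probability at least $1/(4g^2)$. So at most a quarter of all edges are short and consistent, and at least a quarter are short and not consistent.

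For each edge $f=uv$ of the latter kind, some $z\in Z$ is $0$ on $\pi_f(\Lambda_u)$ and $1$ on $\Lambda_v$. The element $(f,z)$ is uncovered. Thus the system is $(q,g,\delta)$-resistant for $\delta=1/(4|Z|)$. ∎

## B Planar Connectivity Graphs

*Proof of Theorem 5.* For $r\ge5$, vertex cover in $r$-uniform $r$-partite hypergraphs with a given partition is NP-hard to approximate within $r/2-1$ [13]. This is a set cover problem with $r$ types. Let $(U,\mathcal S)$ be such an instance with $r=k-1$.

For each type $j$ we form a tree with root $c_j$. Its children are a vertex $c_0$ and the sets of type $j$, and the children of a set are its elements. The trees share $c_0$ and the elements.

Pach and Wenger [18] draw any planar graph in polynomial time without crossings, with polygonal edges and prescribed vertex positions. We fix positions for all vertices and draw each tree in this way, treating the vertices outside it as isolated. After a perturbation, different trees meet in only polynomially many points.

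We place a vertex at each crossing and subdivide each resulting edge by a *guard*, which has the type of its tree. Finally we attach a pendant *client* to each element. The resulting graph is planar. The centers are $c_0,\dots,c_r$, with the following distances:

- The distance to $c_0$ is $\infty$ for clients and $0$ otherwise.
- For $j\ge1$, the distance to $c_j$ is $1$ for sets, $\infty$ for guards of other types, and $0$ otherwise.

The center $c_0$ covers everything except the clients for free. The guards confine the cluster of $c_j$ to its own tree and the attached clients. It can therefore reach a client exactly by paying for the set of type $j$ that contains the client's element. Hence the optimum equals $\operatorname{cov}(\mathcal S)$, and $r/2-1=(k-3)/2$. ∎
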